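# Step-Size Stability in Deep Networks: A Theory Without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that adaptive step sizes such as SPS and NGN are more robust than SGD on deep networks. The networks may be non-smooth, of any depth and width, and are trained by backpropagation on an arbitrary finite dataset. On normalized networks, these methods approach stationarity at a polynomial rate for every constant learning rate $\alpha\ge1$, and the number of steps grows only polylogarithmically in $\alpha$. SGD can need order $\alpha$ steps, whatever warmup is used. On ReLU networks without normalization and with a decaying schedule, SPS and NGN approach stationarity for arbitrarily large base learning rates, while SGD can diverge. We assume neither interpolation nor bounded iterates. The main tool is a smooth Lyapunov function, with polynomially bounded curvature, for non-smooth subanalytic losses.

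## 1 Introduction

The stochastic Polyak step size (SPS) and the non-negative Gauss–Newton step (NGN) can train neural networks at learning rates where stochastic gradient descent (SGD) fails. Schaipp, Gower and Taylor (2026) traced this to a quantity they call the *stability index*. It enters the error bounds for convex and weakly convex problems, and it grows linearly with the learning rate for SGD but not for SPS or NGN. In their experiments it also predicts the behavior of a ResNet.

Two gaps remain. The loss of a ReLU network is in general not weakly convex, so the theory misses the problems that motivate it. Moreover, the bounds depend on the trajectory, and the authors leave open how to turn them into rates that show an advantage over SGD. We address both gaps.

**Summary and contributions.**

- On normalized networks, the stability index controls convergence at every constant learning rate $\alpha\geq1$ (Theorem 3.4). For SPS and NGN, the stationarity error after $T$ steps is $O(T^{-\theta/2}\log(2\alpha T))$. Neither $\theta>0$ nor the constant depends on $\alpha$. For smooth networks, $\theta=1$.
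- The advantage is exponential. On one fixed normalized problem, SGD can stall for $\alpha/16$ steps after any warmup (Proposition 5.1). A delay of order $\log\alpha$ is unavoidable for SPS and NGN (Proposition 5.2).
- On ordinary ReLU networks with all weights and biases trained, SPS and NGN with a decaying schedule have error polynomial in $\alpha$ and vanishing in $T$ (Theorem 3.6). SGD can diverge (Proposition 5.3).
- Both theorems rest on a smooth Lyapunov function that is valid jointly over a range of block-diagonal preconditioners (Lemma 3.2).

**Limitations.** The guarantees concern stationarity, not global optimality. In the non-smooth case, the constants and exponents depend on the network and data and are not explicit. Some such dependence is needed for this notion of stationarity (Kornowski and Shamir, 2021). Theorem 3.4 requires every trainable block to be normalized, and Theorem 3.6 does not cover cross-entropy. We do not treat momentum, weight decay or the proximal point method.

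**Setup and background.** We minimize
$$f(x)=\frac1n\sum_{s=1}^n f(x,s),\qquad f(x,s)\ge0,$$
where $s$ ranges over the possible mini-batches. Any known lower bounds have been subtracted, and they need not be tight. The batches $s_t$ are independent and uniform. Let $g(x,s)$ be the output of backpropagation, and write $f_t=f(x_t,s_t)$ and $g_t=g(x_t,s_t)$.

Given a learning rate $\alpha_t$, each method sets $x_{t+1}=x_t-\gamma_tg_t$, where
$$\gamma_t^{\rm SGD}=\alpha_t,\qquad \gamma_t^{\rm SPS}=\min\Big\{\alpha_t,\frac{f_t}{\|g_t\|^2}\Big\},\qquad \gamma_t^{\rm NGN}=\frac{\alpha_t}{1+\alpha_t\|g_t\|^2/(2f_t)}.$$
We also treat the Lambert-$W$ step (LW) of Schaipp et al. (2026), which solves $\gamma_t=\alpha_t\exp(-\gamma_t\|g_t\|^2/f_t)$. If $g_t=0$, we put $\gamma_t=\alpha_t$. If $f_t=0$, NGN and LW follow SPS and do not move.

**Notation.** Vectors are split into blocks, $x=(x^{(1)},\dots,x^{(m)})$. For $H\in(0,\infty)^m$, the vector $Hx$ has blocks $H_ix^{(i)}$. We write $\langle x,y\rangle_H=\langle x,Hy\rangle$ and $\|x\|_H^2=\langle x,x\rangle_H$. Constants $C$ may change between lines and never depend on $\alpha$ or $T$. *Definable* means globally subanalytic. The facts we use about this class are listed in Appendix A.1.

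## 2 Related Work

**Step-size stability.** Model-based methods were developed by Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). SPS was analyzed by Loizou et al. (2021), and NGN was introduced by Orvieto and Xiao (2024). Orabona and D'Orazio (2025) give convex bounds for SPS at every learning rate. Emmanouilidis et al. (2026) analyze large-step SGD for two-layer networks with smooth activations.

**Scaling symmetries.** The observation that growing weight norms tune the effective learning rate is due to earlier work, notably Wu et al. (2018) and Arora et al. (2019). The latter prove convergence for any learning rate on the normalized weights. They assume smoothness, and their constants are polynomial in that learning rate. Li et al. (2022) obtain logarithmic dependence on the initialization scale for smooth losses, using suitably tuned weight decay. The Euler identity used in Section 3.2 is standard in the study of implicit bias (Lyu and Li, 2020; Kunin et al., 2023).

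**Non-smooth optimization.** Davis et al. (2020) and Bolte and Pauwels (2021) prove asymptotic stationarity on tame losses, assuming vanishing steps and bounded iterates. They build on the projection formula of Bolte et al. (2007), as we do. Lai and Song (2025) and Chzhen and Schechtman (2026) obtain quantitative results for deterministic subgradient descent by following the iterates along Lipschitz stratifications.

We instead construct a single smooth function, which also handles noise and changing preconditioners. Qualitative antecedents are the smooth Lyapunov functions of Clarke et al. (1998) and the stratified approximations of Drusvyatskiy and Larsson (2015).

## 3 Theoretical Analysis

Consider the model-based update
$$x_{t+1}=\arg\min_y\Psi_t(y),\qquad \Psi_t(y)=f_{x_t}(y,s_t)+\frac1{2\alpha_t}\|y-x_t\|^2 .$$
Its **stability index** is $\delta_t=f_t-\Psi_t(x_{t+1})$. We make the following assumption on the method, and verify it for all four step sizes in Section 4.

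**(M)** The model is convex, with value $f_t$ and subgradient $g_t$ at $x_t$. The update is $x_t-\gamma_tg_t$, and $\zeta_t:=\gamma_t/\alpha_t$ satisfies
$$0\le\zeta_t\le1,\qquad (1-\zeta_t)f_t\le\gamma_t\|g_t\|^2. \tag{1}$$

**Lemma 3.1.** *Under (M),*
$$\frac1{2\alpha_t}\|x_{t+1}-x_t\|^2\le\delta_t\le\frac{\alpha_t}2\|g_t\|^2 .$$
*If the model is non-negative, then also $\delta_t\le f_t$.*

*Proof.* We have $\delta_t=\Psi_t(x_t)-\min\Psi_t$. The lower bound follows from strong convexity of $\Psi_t$. For the upper bounds, bound the model below by its linearization or by zero. ∎

Next we describe the losses on a closed set $\mathcal X\subseteq\mathbb R^d$. We assume $g(x,s)\in D_s(x)$ on $\mathcal X$, where:

**(A1)** The set $\mathcal X$, the functions $f(\cdot,s)|_{\mathcal X}$ and the set-valued maps $D_s$ are definable. Each $f(\cdot,s)$ is continuous. Each $D_s$ is locally bounded, with closed graph and non-empty convex values. If $f(x,s)=0$, then $0\in D_s(x)$.

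**(A2)** The set $\mathcal X$ has a finite partition into definable $C^1$ manifolds, on each of which every $f(\cdot,s)$ is $C^1$. Its derivative at $x$ along a tangent vector $v$ equals $\langle g,v\rangle$ for all $g\in D_s(x)$.

These assumptions hold for backpropagation through any composition of locally Lipschitz definable operations. Indeed, Bolte and Pauwels (2021) show that its output lies in a definable conservative field, that such fields satisfy (A2), and that their convex hulls contain the Clarke subdifferential.

On $\mathcal X=\mathbb R^d$, this covers ReLU networks with the squared, absolute or hinge loss. On a compact $\mathcal X$, all analytic operations are also allowed, including cross-entropy, GELU and softmax attention.

Put $D=\frac1n\sum_sD_s$, and call $x$ critical if $0\in D(x)$. We measure stationarity by
$$\boxed{\ \omega(x):=\min\big\{\|x-y\|^2+\|g\|^2:\ y\in\mathcal X,\ g\in D(y)\big\}.\ }$$
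This function is continuous and vanishes exactly at critical points. If $\omega(x)\le\tau^2$, then $x$ is within $\tau$ of a point with a generalized gradient of norm at most $\tau$. The Moreau envelope gives the same kind of guarantee in the weakly convex theory.

Adaptive methods may shorten the step substantially on batches with tiny loss. To account for this, define
$$D^\sigma(x):=\Big\{\frac1n\sum_s\lambda_sg_s:\ g_s\in D_s(x),\ \lambda_s\in[0,1],\ \lambda_s=1\text{ if }f(x,s)>\sigma\Big\}.$$
The following base lemma replaces the descent lemma of smooth optimization. It is proved in Appendix A.2.

**Lemma 3.2 (Smooth Lyapunov function).** *Assume (A1)–(A2). There are $N\ge1$ and $\varepsilon_0\in(0,1)$ with the following property. For $\varepsilon\in(0,\varepsilon_0]$, put $B=\varepsilon^{-N}$ and*
$$X_\varepsilon=[1,1/\varepsilon]^m\times\{x\in\mathcal X:\|x\|\le1/\varepsilon\}.$$
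*There is a function $V$, of class $C^2$ near $X_\varepsilon$, such that for all $y=(H,x)$ and $y'$ in $X_\varepsilon$:*

1. *$|V(y)-f(x)|\le1$, $\|\nabla V(y)\|\le B$, $|V(y')-V(y)|\le B\|y'-y\|$, and*
$$V(y')\le V(y)+\langle\nabla V(y),y'-y\rangle+B\|y'-y\|^2 .$$
2. *With $q=\nabla_xV(y)$,*
$$2\langle q,g\rangle_H\ \ge\ \|q\|_H^2+\omega(x)-\varepsilon\qquad\text{for all }g\in D^{1/B}(x). \tag{2}$$

The vectors $g$ in (2) come from the original non-smooth losses. The function $V$ is used only in the analysis.

### 3.1 Normalized Networks

Let $\mathcal X$ be the product of the unit spheres of the $m$ blocks. Let $\hat x$ have blocks $x^{(i)}/\|x^{(i)}\|$.

**(N)** For all $s$, all $i$ and all $x$ with non-zero blocks,
$$f(x,s)=f(\hat x,s),\qquad g^{(i)}(x,s)=\frac{g^{(i)}(\hat x,s)}{\|x^{(i)}\|},\qquad \langle g^{(i)}(x,s),x^{(i)}\rangle=0 .$$

This holds for any architecture whose trainable blocks are weight-normalized. It also holds for the smoothed batch normalization of Arora et al. (2019) when only the scale-invariant weights are trained.

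In this subsection $x_1\in\mathcal X$ and $\alpha_t=\alpha\ge1$. Stationarity is measured at $\hat x_t$, so it cannot be achieved merely by inflating the weights. Let $F$ and $G\ge1$ bound $f(\cdot,s)$ and $\|g(\cdot,s)\|$ on the compact set $\mathcal X$. Define
$$\hat g_t=g(\hat x_t,s_t),\qquad \rho_{t,i}=\frac{\|x_t^{(i)}\|^2}{\alpha},\qquad v_t^{(i)}=-\frac{\zeta_t\,\hat g_t^{(i)}}{\rho_{t,i}} .$$
Thus $1/\rho_{t,i}$ is the effective learning rate of block $i$. By (N),
$$\hat x_{t+1}^{(i)}=\frac{\hat x_t^{(i)}+v_t^{(i)}}{\sqrt{1+\|v_t^{(i)}\|^2}},\qquad \rho_{t+1,i}=\rho_{t,i}\big(1+\|v_t^{(i)}\|^2\big),\qquad \gamma_t\|g_t\|^2=-\langle v_t,\hat g_t\rangle. \tag{3}$$

**Lemma 3.3.** *Assume (M) and (N), and let $\delta_t\le\bar\delta$ for all $t\le T$. Put $S=G+2\bar\delta+G\sqrt{3T}$. Then $\rho_{t,i}\le S$ for all $t\le T+1$ and all $i$, and*
$$\sum_{t=1}^T\min\{1,\|v_t\|^2\}\le2m\log(\alpha S). \tag{4}$$

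*Proof.* By orthogonality, Lemma 3.1 and (3),
$$0\le\rho_{t+1,i}-\rho_{t,i}=\frac{\|x^{(i)}_{t+1}-x^{(i)}_t\|^2}{\alpha}\le\min\Big\{2\bar\delta,\ \frac{G^2}{\rho_{t,i}}\Big\}.$$
Initially $\rho_{1,i}=1/\alpha\le G$. A step from $\rho_{t,i}\le G$ ends at most at $G+2\bar\delta$. A step from $\rho_{t,i}>G$ increases $\rho_{t,i}^2$ by at most $3G^2$. This proves the first claim.

By (3), it follows that $\sum_{t,i}\log(1+\|v_t^{(i)}\|^2)\le m\log(\alpha S)$. Finally, for $a_i\geq0$ we have $\sum_i\log(1+a_i)\ge\log(1+\sum_ia_i)\ge\frac12\min\{1,\sum_ia_i\}$. ∎

**Theorem 3.4 (Every constant learning rate).** *Assume (A1), (A2) and (N). There are $\theta\in(0,1]$ and $C$, depending only on the problem, with the following property. Let $\alpha\ge1$, $T\ge1$ and $x_1\in\mathcal X$. For every method satisfying (M) whose stability index is almost surely bounded by a number $\bar\delta$,*
$$\boxed{\ \frac1T\sum_{t=1}^T\mathbb E\,\omega(\hat x_t)\ \le\ C\,\frac{(\sqrt T+\bar\delta)^{2-\theta}}{T}\,\log(2\alpha T).\ } \tag{5}$$
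*If each $f(\cdot,s)$ is $C^2$ near $\mathcal X$ and $D_s$ is its gradient, one can take $\theta=1$.*

*Proof.* Block norms never decrease, so $\|g_t\|\le G$. By Lemma 3.1 we may assume $\bar\delta\le\alpha G^2/2$. With $S$ from Lemma 3.3, this gives $\log(\alpha S)\le C\log(2\alpha T)$.

Take $N$ and $\varepsilon_0\le m^{-1/2}$ from Lemma 3.2, and set
$$\theta=\frac1{2N+1},\qquad \varepsilon=S^{-\theta},\qquad\text{so that}\quad S\varepsilon=B^2\ge1 .$$
If $\varepsilon>\varepsilon_0$, then $T\le S^2$ is bounded, and (5) holds because $\omega$ is bounded on $\mathcal X$. Otherwise let $V$ be given by Lemma 3.2.

*Step 1: clipping the preconditioner.* The effective learning rates of different blocks can differ by a factor of order $\alpha$ or more. We therefore compare the actual step with one whose preconditioner is clipped. Define
$$H_{t,i}=\min\Big\{\frac S{\rho_{t,i}},\frac1\varepsilon\Big\}\in[1,1/\varepsilon],\qquad \tilde g_t=\begin{cases}\hat g_t,& f_t>1/B,\\ \zeta_t\hat g_t,& f_t\le1/B.\end{cases}$$
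Both $H_t$ and $q_t:=\nabla_xV(H_t,\hat x_t)$ are determined before $s_t$ is drawn. The conditional mean of $\tilde g_t$ belongs to $D^{1/B}(\hat x_t)$.

We drop the index $t$ for the moment. If $f_t>1/B$, then (1) and (3) give $1-\zeta\le BG\|v\|$. Hence in both cases
$$\|\tilde g-\zeta\hat g\|\le BG^2\|v\|. \tag{6}$$
Write $v=-H\tilde g/S+e'+e''$, where
$$e'^{(i)}=-\zeta\Big(\frac1{\rho_i}-\frac{H_i}S\Big)\hat g^{(i)},\qquad e''=\frac{H(\tilde g-\zeta\hat g)}S .$$
The block $e'^{(i)}$ vanishes unless $H_i=1/\varepsilon$, and its norm is at most $\|v^{(i)}\|$. Therefore
$$S\|e'\|_{H^{-1}}^2\le S\varepsilon\|v\|^2=B^2\|v\|^2,\qquad S\|e''\|_{H^{-1}}^2\le\frac{\|\tilde g-\zeta\hat g\|^2}{S\varepsilon}\le B^2G^4\|v\|^2 .$$
Young's inequality now gives
$$\langle q,v\rangle\le-\frac1S\langle q,\tilde g\rangle_H+\frac1{2S}\|q\|_H^2+CB^2\|v\|^2 .$$

*Step 2: one iteration.* By (3), $\|\hat x_{t+1}-\hat x_t\|\le\|v\|$ and $\|\hat x_{t+1}-\hat x_t-v\|\le\|v\|^2/2$. If $\|v\|\le1$, part 1 of Lemma 3.2 and Step 1 yield
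$$V(H_t,\hat x_{t+1})-V(H_t,\hat x_t)\le-\frac1{2S}\big(2\langle q,\tilde g\rangle_H-\|q\|_H^2\big)+CB^2\min\{1,\|v\|^2\}. \tag{7}$$
This also holds when $\|v\|>1$, after enlarging $C$. Indeed, the left side is at most $F+2$, and $|\langle q,\tilde g\rangle_H|/S\le BG/(S\varepsilon)\le BG$.

*Step 3: summation.* By (2), the conditional expectation of the bracket in (7) is at least $\omega(\hat x_t)-\varepsilon$. Each $H_{t,i}$ is non-increasing in $t$, so
$$\sum_{t=1}^T|V(H_{t+1},\hat x_{t+1})-V(H_t,\hat x_{t+1})|\le Bm/\varepsilon\le mB^2 .$$
Summing (7) and using (4), we obtain
$$\frac1{2S}\sum_{t=1}^T\big(\mathbb E\,\omega(\hat x_t)-\varepsilon\big)\le F+2+mB^2+CB^2\log(\alpha S).$$
Multiply by $2S/T$. Since $SB^2=S^{2-\theta}$, $\varepsilon\le S^{2-\theta}/T$ and $S\le C(\sqrt T+\bar\delta)$, this proves (5).

*The smooth case.* Use $V(H,x)=f(x)$, $\varepsilon=1/S$ and $\tilde g=\hat g$. Part 1 of Lemma 3.2 holds with a constant $B$, and changing $H$ costs nothing. The conditional mean of $\tilde g$ is $q=\nabla f(\hat x_t)$, for which (2) holds.

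A non-negative $C^2$ function satisfies $\|\nabla f(\cdot,s)\|^2\le Cf(\cdot,s)$ on compact subsets of its open domain. So (1) and (3) give $\|\tilde g-\zeta\hat g\|\le C\|v\|$ in place of (6). With $S\varepsilon=1$, Steps 1–3 give the bound $C(S/T)\log(2\alpha T)$. ∎

> **Takeaway:** On a normalized network, a large learning rate costs only a logarithm, unless it also makes the stability index large.

*Remark.* The index can also certify that a run has stalled. For SGD with one block, $\rho_{t,1}=1/\alpha+2\sum_{j<t}\delta_j$ exactly, and every later step moves $\hat x$ by at most $G/\rho_{t,1}$. Once the cumulative index far exceeds $G$ times the number of remaining steps, the network can hardly change any more.

### 3.2 Networks Without Normalization

Now let $\mathcal X=\mathbb R^d$. We replace (N) by the following assumption.

**(H)** There are $k\ge1$, $F_0\ge0$ and a diagonal matrix $\Lambda$ with $I\preceq\Lambda\preceq kI$ such that, for all $x$ and $s$,
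$$\langle g(x,s),\Lambda x\rangle\ge k\,(f(x,s)-F_0).$$

This holds for every ReLU network of depth $k$ with a convex loss $\ell_s$ on its output. To see this, write the layers as $z_j=A_ja_{j-1}+b_j$ and $a_j=\max\{z_j,0\}$. Let $\Lambda$ equal $1$ on all weights and $j$ on the bias $b_j$.

Applying the chain rule in the direction $\Lambda x$ gives, by induction, $\dot z_j=jz_j$ and $\dot a_j=ja_j$. The slope assigned to ReLU at zero does not matter. By convexity,
$$\langle g,\Lambda x\rangle=k\langle\ell_s'(z_k),z_k\rangle\ge k(\ell_s(z_k)-\ell_s(0)),$$
so we can take $F_0=\max_s\ell_s(0)$.

**Lemma 3.5.** *Assume (H), $0\le\gamma_t\le\alpha_t$ and $\gamma_t\|g_t\|^2\le2f_t$. Then, for every schedule and every sequence of batches,*
$$\|x_{T+1}\|^2\le k\|x_1\|^2+2kF_0\sum_{t=1}^T\alpha_t .$$

*Proof.* Step $t$ changes $\langle x,\Lambda x\rangle$ by at most
$$-2k\gamma_t(f_t-F_0)+k\gamma_t^2\|g_t\|^2\le2kF_0\alpha_t .$$
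Sum over $t$. ∎

**Theorem 3.6 (Every base learning rate).** *Assume (A1), (A2), (H) and (M), and suppose $\gamma_t\|g_t\|^2\le2f_t$. There are $c_0>0$ and $p$, depending only on the problem, such that for all $\alpha\ge1$ and $T\ge1$:*

1. *If $\alpha_t=\alpha t^{c-1}$ with $0<c\le c_0$, then*
$$\frac1T\sum_{t=T}^{2T}\mathbb E\,\omega(x_t)\le C\alpha^pT^{-c/2}.$$
2. *If $\alpha_t=\alpha/t$, then $\min_{t\le T}\mathbb E\,\omega(x_t)\le C\alpha^p/\sqrt{\log(2T)}$.*

*Here $C$ depends on the problem, on $x_1$, and in part 1 on $c$.*

The proof is in Appendix A.3. The schedule in part 2 requires no knowledge of $c_0$.

## 4 Model Choices

Write $u_t=\alpha_t\|g_t\|^2/f_t$. Apart from the trivial cases $f_t=0$ and $g_t=0$, the second condition in (1) reads $1-\zeta_t\le\zeta_tu_t$. The models below are those of Schaipp et al. (2026).

### 4.1 Linear Model (SGD)

Here $\zeta_t=1$, so (M) holds. On normalized networks we can take $\bar\delta=\alpha G^2/2$.

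### 4.2 Truncated, Square-Root and Exponential Models (SPS, NGN, LW)

These models have the form $f_t\,h(\langle g_t,y-x_t\rangle/f_t)$, with $h$ as follows.

| Method | $h(z)$ | $\zeta_t$ |
|---|---|---|
| SPS | $\max\{1+z,0\}$ | $\min\{1,1/u_t\}$ |
| NGN | $(1+z/2)^2$ | $1/(1+u_t/2)$ |
| LW | $e^z$ | solution of $\zeta_t=e^{-\zeta_tu_t}$ |

In each row, $h$ is convex, $h(0)=h'(0)=1$, and $1-\zeta_t\le\zeta_tu_t$. Thus (M) holds. Since $h\ge0$, Lemma 3.1 allows $\bar\delta=F$ on normalized networks, for every $\alpha$.

SPS and NGN also satisfy $\zeta_tu_t\le2$, so Lemma 3.5 and Theorem 3.6 apply to them.

### 4.3 Summary

**Corollary 4.1.** *In the setting of Theorem 3.4, SPS, NGN and LW satisfy*
$$\boxed{\ \frac1T\sum_{t=1}^T\mathbb E\,\omega(\hat x_t)\le C\,\frac{\log(2\alpha T)}{T^{\theta/2}}\qquad\text{for all }\alpha\ge1,\ T\ge1.\ }$$
*In particular, the error is at most $\tau$ once $T\ge(C\log(2\alpha)/\tau)^{3/\theta}$. SGD satisfies the boxed bound when $T\ge\alpha^2$.*

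*Proof.* Insert the above values of $\bar\delta$ into (5), and use $\log(2\alpha T)\le C\log(2\alpha)T^{\theta/6}$. ∎

## 5 Lower Bounds

The next three examples are deterministic, and the objectives do not depend on $\alpha$. In the first two there is one block, $x=\|x\|(\cos\varphi,\sin\varphi)\in\mathbb R^2$.

**Proposition 5.1 (No warmup protects SGD).** *Let $f(x)=\frac12\|\hat x+(1,0)\|^2=1+\cos\varphi$, whose minimum is zero. Take any non-negative schedule that attains its maximum $\alpha\geq1$ at a time $t_*$. There is a unit vector $x_1$ such that SGD satisfies*
$$f(x_t)\ge1/8\quad\text{and}\quad\omega(\hat x_t)\ge c_1\qquad\text{for }t_*\le t\le t_*+\alpha/16,$$
*where $c_1>0$ is an absolute constant.*

*Proof.* Step $t$ changes the angle by $\Delta_t=\arctan(\alpha_t\sin\varphi_t/\|x_t\|^2)$ and divides the norm by $\cos\Delta_t$.

The quantity $\max_{t\le t_*}\varphi_t$ is continuous in $\varphi_1$ and vanishes at $\varphi_1=0$. Choose $\varphi_1\in(0,\pi/4]$ so that it equals $\pi/4$. The angle does not decrease while it lies in $[0,\pi]$, so $\varphi_{t_*}=\pi/4$. Since
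$$\prod_{t<t_*}\cos\Delta_t\ge\cos\Big(\sum_{t<t_*}\Delta_t\Big)\ge\frac1{\sqrt2},$$
we have $\|x_{t_*}\|^2\le2$.

The next step gives $\|x_{t_*+1}\|^2\ge\alpha^2\sin^2(\pi/4)/\|x_{t_*}\|^2\ge\alpha^2/4$ and $\varphi_{t_*+1}\le3\pi/4$. All later increments are at most $4/\alpha$. Throughout the stated interval, the angle therefore lies in $[\pi/4,\,3\pi/4+1/4]$. On this compact arc, $f\ge1/8$ and there is no critical point. ∎

**Proposition 5.2 (A logarithmic delay is necessary).** *Let $f(x)=1+|\varphi|$ with $\varphi\in[-\pi,\pi]$, and let the oracle return a Clarke subgradient of unit norm on the circle. Run SPS or NGN from any unit vector with constant $\alpha\ge1$. Then*
$$\omega(\hat x_t)+\omega(\hat x_{t+1})\ge c_2\qquad\text{for all }t\le1+\log_{82}\alpha,$$
*where $c_2>0$ is an absolute constant.*

*Proof.* By (3), $\|v_t\|=\gamma_t\|g_t\|^2\le2f_t<9$. So $\rho_{t,1}$ grows by a factor of at most $82$ per step, and $\rho_{t,1}\le1$ in the stated range.

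By (1) and $f_t\ge1$, we have $1-\zeta_t\le\|v_t\|$. Also $\zeta_t=\rho_{t,1}\|v_t\|\le\|v_t\|$. Hence $\|v_t\|\ge1/2$, and the step turns by an angle in $[\arctan(1/2),\pi/2]$.

The critical angles are $0$ and $\pi$, and $\arctan(1/2)>2/5$. One of the two iterates is therefore at angle at least $1/5$ from both. ∎

**Proposition 5.3 (SGD diverges without normalization).** *Consider the network $a\mapsto w_2\max\{w_1a,0\}$ with inputs $\pm1$, targets $0$ and the full-batch squared loss $f(w)=w_1^2w_2^2/4$. Let $\alpha_t=\alpha t^{c-1}$ with $c\in[0,1]$ and $\alpha\ge6$. Started from $(1,1)$, SGD has $f(x_t)\to\infty$.*

*Proof.* Both coordinates equal $z_t$, where $z_{t+1}=z_t(1-\alpha_tz_t^2/2)$. If $\alpha_tz_t^2\ge6$, then $|z_{t+1}|\ge2|z_t|$. Since $\alpha_{t+1}\ge\alpha_t/2$, this condition persists. ∎

> **Takeaway:** Given $T$ steps on a normalized network, SPS and NGN have error $O(T^{-\theta/4})$ for all learning rates between $1$ and $\exp(T^{\theta/4})$. Constant-step SGD can have constant error already at $\alpha=16T$.

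## 6 Conclusion

The stability index controls step-size robustness on normalized networks, even when they are neither weakly convex nor smooth. It limits how far a single step can inflate the weights, and hence how far it can lower the effective learning rate. A bounded index reduces the dependence of the training time on $\alpha$ from polynomial to polylogarithmic. Without normalization, SPS and NGN prevent the blow-up that SGD suffers.

It remains open to bound $\theta$ explicitly for given architectures, to obtain last-iterate guarantees, and to include momentum and weight decay.

## A Auxiliary Facts and Deferred Proofs

### A.1 Definable Sets

Globally subanalytic sets include all semialgebraic sets and the graphs of analytic functions restricted to compact boxes. We use four standard facts (van den Dries and Miller, 1996).

- **(T1)** A set described by a first-order formula, with quantifiers over the reals and finitely many definable sets as predicates, is definable.
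- **(T2)** If $\beta:(0,1)\to\mathbb R$ is definable, then $|\beta(\varepsilon)|\le\varepsilon^{-N}$ for some $N$ and all small $\varepsilon$.
- **(T3)** Let $Y$ be closed and definable, with a finite definable partition and finitely many definable maps on it. There are closed definable sets $\emptyset=K_{-1}\subseteq K_0\subseteq\dots\subseteq K_J=Y$ such that each $M_j=K_j\setminus K_{j-1}$ is a possibly empty embedded $C^3$ manifold. The maps are $C^3$ on $M_j$, and each component of $M_j$ lies in one piece of the partition.
- **(T4)** Every closed definable set is the zero set of a non-negative definable $C^2$ function on the ambient space.

### A.2 Proof of Lemma 3.2

We first extend the loss smoothly from each manifold in (T3), and then glue the extensions. The construction has a fixed finite number of parameters, which forces its curvature to be polynomially bounded.

**Step 1: local extensions.** Let $Y=[1,\infty)^m\times\mathcal X$. For $y=(H,x)\in Y$, put $\bar f(y)=f(x)$ and $P(y)=(0,p_H(x))$, where $p_H(x)$ is the element of $D(x)$ with least $H$-norm. The map $P$ is definable by (T1). Since $D(x)$ is compact and convex and $H_i\ge1$,
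$$\langle p_H(x),g\rangle_H\ge\|p_H(x)\|_H^2\ge\omega(x)\qquad\text{for all }g\in D(x). \tag{8}$$

Apply (T3) to $\bar f$, $P$ and the partition of $Y$ induced by (A2). The derivative of $\bar f$ along a tangent vector $w$ of $M_j$ is then $\langle P(y),w\rangle$.

Let $\pi_j$ be the nearest-point projection onto $M_j$. Let $U_j$ be the set of points near which $\pi_j$ is single-valued and $C^2$. This set is open and definable, and it contains $M_j$ by the tubular neighborhood theorem. Define
$$W_j(y)=\bar f(\pi_jy)+\langle P(\pi_jy),\,y-\pi_jy\rangle\qquad\text{on }U_j,$$
and set $W_j=0$ elsewhere. Then $W_j$ is $C^2$ on $U_j$. At a point of $M_j$, the derivative of $\pi_j$ is the orthogonal projection onto the tangent space. Hence
$$W_j=\bar f\quad\text{and}\quad\nabla W_j=P\qquad\text{on }M_j. \tag{9}$$

Let $\phi_j\ge0$ have zero set $K_j$, as in (T4). Also fix two piecewise polynomial $C^2$ functions on $\mathbb R$:

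- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- a clipping function $\psi$ with $\psi(u)=u$ for $|u|\le1$, $|\psi|\le2$ and $0\le\psi'\le1$.

Given positive parameters $(r_j,r_j',\kappa_j)_{j=0}^J$, set $V_{J+1}=0$ and define recursively
$$V_j=\begin{cases}W_j,&\phi_j<r'_j,\\[2pt] V_{j+1}-\kappa_j\,\chi(\phi_j/r_j)\,\psi\big((V_{j+1}-W_j)/\kappa_j\big),&\phi_j\ge r'_j.\end{cases} \tag{10}$$
The function $V_0$ is jointly definable in $y$ and the parameters. Nothing so far depends on $\varepsilon$.

**Step 2: admissible gradients.** Fix $\varepsilon\in(0,1)$. For $y=(H,x)\in Y$, let
$$\mathcal C(y)=\big\{(a,q)\in\mathbb R^m\times\mathbb R^d:\ 2\langle q,g\rangle_H>\|q\|_H^2+\omega(x)-\varepsilon/2\ \text{ for all }g\in D(x)\big\}.$$
This set is convex, and it contains $P(y)$ by (8). The condition $z\in\mathcal C(y)$ is open in $(y,z)\in Y\times\mathbb R^{m+d}$, because $\omega$ is continuous and $D$ is locally bounded with closed graph.

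**Step 3: gluing.** We prove the following claim by downward induction on $j$.

*For every compact $X\subseteq Y\setminus K_{j-1}$ and every $\tau>0$, the parameters with indices at least $j$ can be chosen so that $V_j$ is $C^2$ near $X$ and*
$$|V_j(y)-\bar f(y)|\le\tau,\qquad \operatorname{dist}(\nabla V_j(y),\mathcal C(y))\le\tau\qquad\text{for all }y\in X. \tag{11}$$

For $j=J+1$, the set $X$ is empty. Now let $j\le J$. As $r\downarrow0$, the compact sets $X\cap\{\phi_j\le r\}$ decrease to $X\cap M_j$. By (9) and Step 2, we can make the following choices in order.

1. Choose $r_j$ so that $y\in U_j$ and $\nabla W_j(y)\in\mathcal C(y)$ for all $y\in X\cap\{\phi_j\le2r_j\}$.
2. Choose $\kappa_j\le\tau/4$ so that $2\kappa_j\|\nabla(\chi(\phi_j/r_j))\|\le\tau/2$ on $X$.
3. Choose $r_j'<r_j$ so that $|W_j-\bar f|\le\kappa_j/3$ on $X\cap\{\phi_j\le r_j'\}$.
4. Apply the induction hypothesis to the compact set $X\cap\{\phi_j\ge r_j'\}\subseteq Y\setminus K_j$, with tolerance $\kappa_j/3$.

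Let $y\in X$. We distinguish three cases.

*Case $\phi_j(y)\le r_j'$.* Here $V_j=W_j$ near $y$. This is immediate if the inequality is strict. In the case of equality, we have $|V_{j+1}-W_j|<\kappa_j$ and $\chi(\phi_j/r_j)=1$ near $y$, so both lines of (10) equal $W_j$. Choices 1 and 3 give smoothness and (11).

*Case $\phi_j(y)>2r_j$.* Here $V_j=V_{j+1}$ near $y$, and choice 4 applies.

*Case $r_j'<\phi_j(y)\le2r_j$.* All functions in the second line of (10) are $C^2$ near $y$. We have $|V_j-\bar f|\le\kappa_j/3+2\kappa_j\le\tau$ at $y$. Differentiation gives
$$\nabla V_j=(1-\lambda)\nabla V_{j+1}+\lambda\nabla W_j+e,$$
where $\lambda=\chi(\phi_j/r_j)\,\psi'((V_{j+1}-W_j)/\kappa_j)\in[0,1]$, and $\|e\|\le\tau/2$ by choice 2. Since $\mathcal C(y)$ is convex, the distance in (11) is at most $\kappa_j/3+\tau/2\le\tau$.

This proves the claim.

**Step 4: a finite constant.** Apply the claim with $j=0$ and $X=X_\varepsilon$. The $q$-components of the sets $\mathcal C(y)$ are bounded uniformly over $y\in X_\varepsilon$. So, for small enough $\tau\le1$, the function $V=V_0$ satisfies the inequality in (2) strictly for every $y\in X_\varepsilon$ and $g\in D(x)$.

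The sets $\{(y,g):y\in X_\varepsilon,\ g\in D^\sigma(x)\}$ are compact. As $\sigma\downarrow0$, they decrease to the corresponding set for $D$, because $D_s(x)$ is convex and contains $0$ whenever $f(x,s)=0$. The strict inequality therefore persists on $D^\sigma$ for all small $\sigma$. Thus part 2 of the lemma holds for all large $B$.

Part 1 also holds for all large $B$, since $V$ is $C^2$ near a compact set. Taylor's theorem handles nearby pairs of points, and boundedness handles the others.

**Step 5: a polynomial constant.** Consider the following statement about a pair $(\varepsilon,B)\in(0,1)\times[1,\infty)$:

> There exist parameters in (10) for which $V_0$ is $C^2$ near $X_\varepsilon$ and satisfies parts 1 and 2 with constant $B$.

This is a first-order statement. It is preserved when $B$ increases, and by Step 4 it holds for each $\varepsilon$ with some $B$. By (T1), the infimum $\beta(\varepsilon)$ of the admissible $B$ is a finite definable function. By (T2), $\beta(\varepsilon)<\varepsilon^{-N}$ for some $N\ge1$ and all small $\varepsilon$. This proves the lemma. ∎

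### A.3 Proof of Theorem 3.6

Use Lemma 3.2 with $m=1$ and $H=1$. By (T2), after increasing $N$ and decreasing $\varepsilon_0$, we also have
$$f(x,s)\le\varepsilon^{-N},\qquad \|g(x,s)\|\le\varepsilon^{-N}\qquad\text{whenever }\|x\|\le1/\varepsilon\text{ and }\varepsilon\le\varepsilon_0. \tag{12}$$

Suppose that the iterates up to time $t_1+1$ always lie in this ball, and put $B=\varepsilon^{-N}$. Set $\tilde g_t=g_t$ if $f_t>1/B$, and $\tilde g_t=\zeta_tg_t$ otherwise. By (1) and (12),
$$\|x_{t+1}-x_t+\alpha_t\tilde g_t\|\le\alpha_t^2B^4,\qquad \|x_{t+1}-x_t\|\le\alpha_tB .$$
The conditional mean of $\tilde g_t$ lies in $D^{1/B}(x_t)$. Writing $V(x)$ for $V(1,x)$, Lemma 3.2 gives
$$\mathbb E V(x_{t+1})\le\mathbb EV(x_t)-\frac{\alpha_t}2\big(\mathbb E\,\omega(x_t)-\varepsilon\big)+2B^5\alpha_t^2 .$$
Summing from any $t_0\le t_1$, we obtain
$$\sum_{t=t_0}^{t_1}\alpha_t\,\mathbb E\,\omega(x_t)\le\varepsilon\sum_{t=t_0}^{t_1}\alpha_t+2\big(\mathbb Ef(x_{t_0})+2\big)+4B^5\sum_{t=t_0}^{t_1}\alpha_t^2. \tag{13}$$
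We take $c_0=1/(20N^2)$ and $p=5N+2$.

*Part 1.* By Lemma 3.5, $\|x_t\|\le C_1\alpha t^c$ for some $C_1\ge1/\varepsilon_0$. Choose
$$\varepsilon=\frac1{C_1\alpha(3T)^c},\qquad t_0=\lceil T^{1/(2N)}\rceil\le T,\qquad t_1=2T .$$
The first term on the right of (13) is at most $C$. By (12), $f(x_{t_0})\le(C_1\alpha t_0^c)^N$, so the second term is at most $C\alpha^NT^{c/2}$. Since $c\le c_0\le1/4$, the third term is at most
$$C\alpha^{p}\,T^{5Nc}\,t_0^{-1/2}\le C\alpha^{p}\,T^{5Nc-1/(4N)}\le C\alpha^p .$$
On the left, keep only the terms with $T\le t\le2T$, for which $\alpha_t\ge T^{c-1}/2$. This proves part 1.

*Part 2.* Now $\|x_t\|\le C_1\alpha\log(2t)$, where we take $C_1\ge2/\varepsilon_0$. Choose
$$\varepsilon=\frac1{C_1\alpha\log(4T)},\qquad t_0=\lceil(\log(2T))^{5N}\rceil,\qquad t_1=T .$$
For $T$ larger than a constant, $t_0\le T$ and $\sum_{t=t_0}^T\alpha_t\ge\frac12\log(2T)$. The three terms on the right of (13) are at most $C$, $C\alpha^N(\log(2t_0))^N$ and $C\alpha^p$, respectively. Their sum is at most $C\alpha^p\sqrt{\log(2T)}$, which gives the claim. For the remaining values of $T$, bound the minimum by $\omega(x_1)$ and enlarge $C$. ∎
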